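# On the Onset of the Coded Caching Gain: A Sharp Threshold for Zipf Exponents in [1/2, 3/2]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a shared link with $n$ users, $m$ files, caches of an integer number $M$ of files, and i.i.d. demands following a Zipf distribution $\mathbf q$ with parameter $\alpha$. The Random LFU scheme of Ji, Tulino, Llorca and Caire is order optimal for this network. We ask when its constant can be improved.

For $1/2\le\alpha\le3/2$ and $n(M+1)q_M\le\alpha/2$, we prove that storing the $M$ most popular files and sending the others uncoded is *exactly* optimal. This holds for finite $n,m,M$ and against arbitrary coded placement. The constant $\alpha/2$ is best possible as $M\to\infty$.

We then consider large caches and a library much larger than the set of files worth caching. For $1<\alpha\le3/2$, Random LFU is asymptotically optimal if and only if $\lim nMq_M\le\alpha/2$. For every $\alpha>1$, it loses a small constant factor when this limit is at least $1$, possibly infinite.

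## I. Introduction

Demand for on-demand video is concentrated on a small part of the library. The conventional way to exploit this is the Least-Frequently-Used (LFU) policy, under which every user stores the most popular files. Coded multicasting [3], [4] calls for the opposite: users should store different packets, so that one transmission serves several requests. With few users the first policy is preferable, and with many the second. This paper locates the transition.

In [1], [2], Ji *et al.* introduced random popularity-based (RAP) placement with delivery by coloring a conflict graph. They proved that a special case, Random LFU, is order optimal for Zipf demands. Niesen and Maddah-Ali [5] studied file grouping, and Zhang *et al.* [6] obtained constant multiplicative and additive gaps for arbitrary popularity. Bounds of this kind do not tell whether coding gains anything at a given operating point.

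In [7], Wang *et al.* showed that LFU is exactly optimal for a single user, even one with several requests. The other exact results known to us for nonuniform demands and unrestricted placement concern caches within $1/n$ files of the library size [8], or two users and two files [9]. Under uncoded placement, the optimum is known for uniform demands [10], two files [11] and two users [12]. In [13], [14], the placement is optimized for a fixed delivery rule.

We first prove a converse that meets the rate of LFU with no gap, for arbitrary placement, when $1/2\le\alpha\le3/2$ and $n(M+1)q_M\le\alpha/2$. A RAP placement shows that $\alpha/2$ cannot be increased. To our knowledge, this is the first exact expected rate for Zipf demands with unrestricted placement in which $n$, $M$ and $m-M$ may all be arbitrarily large.

We then show that, for $\alpha>1$ and large systems, Random LFU can be improved by a constant factor everywhere above $\min\{\alpha/2,1\}$. For $\alpha\le3/2$ the two results are complementary.

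The converse starts from a chain inequality and Han's inequality [17], which were used for uniform demands in [15], [16]. The new ingredient is a random order of decoding that prices every file correctly. Its analysis resembles the feasibility argument for reduced-form auctions [18]. The schemes build on the decentralized delivery of [4]. Like [19], they may XOR a packet for only some of the users that cache it.

## II. Network Model and Problem Formulation

A server holds independent uniform files $W_1,\dots,W_m$ of $F$ bits each. Each of $n\ge2$ users stores an arbitrary function $Z_u$ of the library, of at most $MF$ bits. Throughout, $M$ is an integer with $1\le M<m$.

The demands $\mathbf d$ are i.i.d. with distribution $q_1\ge\dots\ge q_m>0$. The server broadcasts $R_{\mathbf d}F$ bits, and every user must decode its file with vanishing error probability as $F\to\infty$. We denote the infimum of $\mathbb E R_{\mathbf d}$ by $\bar R^*$. For a Zipf distribution, $q_f\propto f^{-\alpha}$. We write
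$$\lambda_f=nq_f,\qquad \beta=nMq_M .$$

LFU stores files $1,\dots,M$ and sends every other requested file once. Its rate is
$$\bar R_{\rm LFU}=\sum_{f>M}\big(1-(1-q_f)^n\big).$$

Now divide each file into $B$ packets. A part of a file is *cached at level* $a$ if every user independently stores a uniformly random fraction $a$ of its packets. As $B\to\infty$, the set of *holders* of a packet is distributed as a Bernoulli$(a)$ subset of the users. We work in this limit, where rounding is negligible. A caching distribution $\mathbf p$ of [1] caches file $f$ at level $p_fM$.

The conflict graph has a vertex for every user and every requested packet that this user lacks. Two vertices may share a color if they carry the same packet, or if each of the two users holds the other's packet. One XOR is sent per color.

Random LFU caches the first $\widetilde m\ge M$ files at level $M/\widetilde m$. We denote by $\bar R_{\rm RLFU}$ its actual expected rate, with a minimum coloring and the best $\widetilde m$. Thus $\bar R^*\le\bar R_{\rm RLFU}\le\bar R_{\rm LFU}$.

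**Definition 1.** Let $\mathbf q$ be Zipf with fixed $\alpha>1$, and put $N=M\max\{1,\beta\}^{1/\alpha}$. A sequence of networks is in the *large-system regime* if $M\to\infty$, $m/N\to\infty$ and $\beta\to\beta_\infty\in[0,\infty]$. We write $a_0=\lim M/N$. ◊

In this regime $\lambda_f=\min\{1,\beta\}(f/N)^{-\alpha}/M$. Fix $0<s<t\le\infty$. The expected number of requests for files in $(sN,tN]$, and the expected number of distinct files requested there, are both
$$\frac NM\Big(\min\{1,\beta_\infty\}\int_s^t z^{-\alpha}\,dz+o(1)\Big).\tag{1}$$

## III. Achievable Schemes

### A. Caching Placement Schemes

Each placement modifies LFU or Random LFU on a *window* of files near the boundary of the cached set. Anything not mentioned is left uncached.

**Placement 1.** Let $k=\lfloor uM\rfloor$. Files $f\le M-k$ are cached entirely. The window consists of the next $k$ files, at level $1-\delta$, and the following $k$ files, at level $\delta$.

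**Placement 2.** The first $N'=\lceil(1+2x)N\rceil$ files are cached at level $a=M/(N'(1+ux))$. The window consists of the next $\lfloor uN'\rfloor$ files, at level $xa$.

**Placement 3.** Files in $(N/100,N]$ are cached at level $a$. Each file $f\le N/100$ has a part of size $1-\theta$ at level $a$ and a part of size $\theta$ at level $10a$. Each file in the window $(N,(1+u)N]$ has a part of size $\delta$ at level $xa$. The level $a$ is chosen to fill the cache, so that
$$M/(Na)\to1+0.09\,\theta+ux\delta .\tag{2}$$

All three are decentralized and uncoded. The first two are ordinary caching distributions.

### B. Coded Multicast Delivery

The following lemma XORs packets that are cached at different levels.

**Lemma 1.** Let $\mathcal A,\mathcal G,\mathcal J$ be disjoint sets of users with $|\mathcal J|=r$, and let $a,x\in(0,1)$. Suppose that

- each user in $\mathcal G$ wants a part of size $1$ at level $a$;
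- each user in $\mathcal A$ wants a part of size $1-\theta$ at level $a$;
- each user in $\mathcal J$ wants a part of size $\delta$ at level $xa$.

Put $\ell=\delta(1-xa)$ and $\Lambda=\big(\frac{1-xa}{1-a}\big)^{|\mathcal G|}$. There is a coloring that delivers these parts at rate at most

(a) $\frac{1-a}a+r\ell(1-x)$, if $\mathcal G=\emptyset$, $\theta=0$ and $\ell x\le(1-a)^r$;

(b) $\frac{1-a}a$, if $r=0$, or if
$$\ell\Lambda\le(1-\theta)(1-a)^r\quad\text{and}\quad r\ell a(1-x)\Lambda\le\theta(1-a).\tag{3}$$

*Proof.* Let $\nu_a$ be the law of a Bernoulli$(a)$ subset of $\mathcal G$. Then $\nu_{xa}\le\Lambda\nu_a$ pointwise.

*First round.* Send every packet needed by each $j\in\mathcal J$, at total rate $r\ell$. If the holders of such a packet in $\mathcal A\cup\mathcal G$ form the set $S$, XOR it with one needed packet of each $k\in S$. For this purpose use only packets of $k$ whose sole holder in $\mathcal J$ is $j$ and whose holders in $\mathcal G$ are $(S\cap\mathcal G)\setminus\{k\}$.

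Fix $j$ and $S'=S\cap\mathcal G$. The amounts involved are as follows.

| User | Required | Available |
|---|---|---|
| $k\in S'$ | $\ell\nu_{xa}(S')$ | $(1-a)^r\nu_a(S')$ |
| $k\in\mathcal A$ | $xa\,\ell\nu_{xa}(S')$ | $a(1-\theta)(1-a)^r\nu_a(S')$ |

Under either hypothesis, enough packets are available. Select them in proportion over their holder sets in $\mathcal A\setminus\{k\}$. These holder sets are then Bernoulli$(a)$, whereas $(S\cap\mathcal A)\setminus\{k\}$ is Bernoulli$(xa)$. By monotone coupling, the packets can be assigned so that each is held by all of $S\setminus\{k\}$. The unused packets still have Bernoulli$(a)$ holder sets in $\mathcal A\setminus\{k\}$.

*Second round.* For each $S'\subseteq\mathcal G$, send XORs of total size $y(S')$. They serve the sets $S'\cup S''$, with $S''$ distributed as a Bernoulli$(a)$ subset of $\mathcal A$. This completes the delivery provided that
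$$y(S')\ge\tfrac{1-a}a\nu_a(S')-r\ell\nu_{xa}(S')\qquad(S'\ne\emptyset),$$
$$a\,y(S')\ge(1-\theta)(1-a)\nu_a(S')-r\ell xa\,\nu_{xa}(S').$$
The right sides are what remains for a user of $S'$ and for a user of $\mathcal A$, respectively. They are nonnegative.

In case (a), take $y(\emptyset)=\frac{1-a}a-r\ell x$. In case (b), take equality in the first condition for every $S'$, including $S'=\emptyset$. The second condition then follows from (3), and $\sum_{S'} y(S')=\frac{1-a}a-r\ell$. ∎

### C. Achievable Expected Rate

**Proposition 1.** Let $\mathbf q$ be Zipf with $\alpha>0$. Suppose that $M\to\infty$, $m\ge2M$ and $(n-1)Mq_M\to\kappa\in(\alpha/2,\infty)$. For some $c>0$ and all large $M$, Placement 1 achieves a rate of at most $\bar R_{\rm LFU}-c$.

*Proof.* Since $n\ge2$, we have $\kappa-o(1)\le\beta\le2\kappa+o(1)$.

Send in full every requested uncached file, and every level-$\delta$ file that is requested more than once. Send every other user its missing packets separately. Since $\sum_{M<f\le M+k}\lambda_f^2=o(1)$, the rate exceeds $\bar R_{\rm LFU}$ by at most
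$$\delta\Big(\sum_{M-k<f\le M}\lambda_f-\sum_{M<f\le M+k}\lambda_f\Big)+o(1)=\delta\big(\alpha\beta u^2+O(u^3)\big)+o(1).$$

Suppose that exactly two users request window files, and that they do not request the same level-$\delta$ file. At either level, a fraction $\delta(1-\delta)$ of each user's file is held by the other user and not by itself. XORing these packets saves $\delta(1-\delta)$.

The window has probability $s=Mq_M(2u+O(u^2)+o(1))$. So this event has probability at least
$$\tbinom n2s^2(1-ns)-o(1)=2\beta\kappa u^2-O(u^3)-o(1).$$
The net saving is therefore at least
$$\delta\big[\beta u^2(2(1-\delta)\kappa-\alpha)-O(u^3)\big]-o(1).$$
Choose $\delta$ with $2(1-\delta)\kappa>\alpha$, and then choose $u$ small. ∎

**Proposition 2.** In the large-system regime with $\beta_\infty\ge1$,
$$\limsup\frac MN\bar R^*<1-a_0+\frac1{\alpha-1}.$$

*Proof.* *Case $a_0>0$.* Use Placement 2 with $0<x\le1/2$, so that $x\le1-a$. The level $a$ and the expected number of window requests converge to
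$$a_x=\frac{a_0}{(1+2x)(1+ux)},\qquad \omega=\frac1{a_0}\int_{1+2x}^{(1+2x)(1+u)}z^{-\alpha}dz .$$

Let $\mathcal A$ be the set of users requesting files up to $N'$. If some user requests a window file, apply Lemma 1(a) with one such user as $\mathcal J$ and $\delta=1$. Otherwise apply the lemma with $r=0$. Serve all remaining users separately. By (1), the limiting rate is at most
$$\frac1{a_x}-1+\frac{(1+2x)^{1-\alpha}}{(\alpha-1)a_0}-xa_x\omega-x(1-xa_x)(1-e^{-\omega}).$$
At $x=0$ this expression equals $\big(1-a_0+\frac1{\alpha-1}\big)/a_0$. Its derivative in $x$ at $0$ is $-u+O(u^2)$. Choose $u$ small, and then $x$ small.

*Case $a_0=0$.* Use Placement 3 with
$$\frac1\zeta=\int_{1/100}^1z^{-\alpha}dz>4,\qquad x=1-\zeta,\qquad u=\frac\zeta{2\alpha},\qquad\theta=3\delta u\zeta .$$
Let $\mathcal A$, $\mathcal G$ and $\mathcal J$ be the users requesting files in $[1,N/100]$, $(N/100,N]$ and the window, respectively. Put $\omega=\int_1^{1+u}z^{-\alpha}dz$. Then $u(1-\zeta/4)\le\omega\le u$.

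The counts $|\mathcal G|$ and $r$ are binomial with diverging means, and $a\to0$. By (1) and (2), with probability tending to one,
$$a|\mathcal G|\le1/\zeta+o(1),\qquad ar\le u+o(1).$$
On this event $\Lambda\le e+o(1)$, so (3) holds for small $\delta$. The cached parts of the window files are then delivered at no extra cost. Off this event, use Lemma 1(b) with $r=0$.

The parts at level $10a$ cost at most $\theta/(10a)$, again by Lemma 1(b) with $r=0$. Everything else is sent separately. Hence
$$\begin{aligned}\limsup\frac MN\bar R^*&\le(1+0.09\theta+ux\delta)(1+0.1\theta)+\frac1{\alpha-1}-\delta\omega\\&\le1+\frac1{\alpha-1}-0.18\,u\zeta\delta+O(\delta^2).\end{aligned}$$
Choose $\delta$ small. ∎

## IV. Exact and Asymptotic Optimality

**Theorem 1.** Let $1/2\le\alpha\le3/2$. Suppose that $f^\alpha q_f$ is nonincreasing in $f$, as it is for a Zipf distribution with parameter at least $\alpha$. If
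$$n(M+1)q_M\le\frac\alpha2,\tag{4}$$
then
$$\bar R^*=\sum_{f>M}\big(1-(1-q_f)^n\big).$$
The constant $\alpha/2$ in (4) cannot be replaced by a larger one. □

The equality is proved in Appendix A. The last assertion follows from Proposition 1, applied to the Zipf distribution with parameter $\alpha$ and $n\to\infty$.

To assess Random LFU above the threshold, we need a lower bound on its actual rate. It is proved in Appendix B.

**Lemma 2.** In the large-system regime with $\beta_\infty>0$,
$$\liminf\frac MN\bar R_{\rm RLFU}\ge1-a_0+\frac{\min\{1,\beta_\infty\}}{\alpha-1}.$$

**Theorem 2.** Consider the large-system regime, in which $\alpha>1$.

(a) If $\beta_\infty\le\min\{\alpha/2,3/4\}$, then $\bar R^*/\bar R_{\rm RLFU}\to1$.

(b) If $\beta_\infty>\alpha/2$ or $\beta_\infty\ge1$, then $\limsup\bar R^*/\bar R_{\rm RLFU}<1$.

In particular, for $1<\alpha\le3/2$, Random LFU is asymptotically optimal if and only if $\beta_\infty\le\alpha/2$. □

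*Proof.* We have $n=\beta M^{\alpha-1}\sum_f f^{-\alpha}$, so $n\to\infty$ whenever $\beta_\infty>0$.

(a) If the inequality is strict, Theorem 1 eventually applies with exponent $\min\{\alpha,3/2\}$. In the case of equality, it applies to some $n'\le n$ users with $n'/n\to1$. Removing users cannot increase $\bar R^*$, and $\bar R_{\rm LFU}$ is concave in $n$. Hence
$$\bar R^*(n)\ge\bar R_{\rm LFU}(n')\ge(n'/n)\,\bar R_{\rm LFU}(n).$$

(b) For $\beta_\infty\ge1$, compare Proposition 2 with Lemma 2. For $\alpha/2<\beta_\infty<1$, (1) and Lemma 2 show that $\bar R_{\rm LFU}$ and $\bar R_{\rm RLFU}$ both tend to $\beta_\infty/(\alpha-1)$. Proposition 1 saves a positive constant. ∎

## V. Discussions

The origin of the threshold is visible in Placement 1. Moving a fraction $\delta$ of $uM$ files across the boundary of the cache costs about $\delta\alpha\beta u^2$ in local caching gain. For large $n$, it earns about $2\delta\beta^2u^2$ from pairs of requests. These balance at $\beta=\alpha/2$. Under the hypotheses of Theorem 1, nothing else becomes profitable sooner, whether coded placement, larger multicast groups or nonlinear delivery.

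Theorem 1 applies at practical sizes. One of the settings simulated in [1] is $\alpha=1.6$, $m=5000$, $n=50$. There, (4) holds with exponent $3/2$ for every integer $M\ge300$, so no scheme improves on LFU at those cache sizes.

For $\alpha>1$, Lemma 2 shows that Random LFU gains nothing over LFU asymptotically until $\beta_\infty$ exceeds $1$. For $\alpha<2$ it therefore misses the onset of the coding gain. When $\beta_\infty$ is finite, the improvement in Theorem 2(b) comes from an ordinary caching distribution. So the best RAP placement, judged by its actual chromatic number, beats Random LFU by a constant factor. This bears on the comparison of actual rates left open in [1]. We make no such claim for the particular distribution that minimizes the upper bound of [1].

The lower end of the range of $\alpha$ is necessary. Let $0<\alpha<1/2$, $M\to\infty$, $M/m\to0$ and $n=\lceil4(m/M)^\alpha\rceil$, and put $\epsilon=(M/m)^{1-2\alpha}$. Then $\beta\to0$, and
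$$\bar R_{\rm LFU}\ge n-n\sum_{f\le M}q_f-\tbinom n2\sum_fq_f^2=n-(4+o(1))\epsilon.$$
Uniform caching [4] achieves $\sum_{i=1}^n(1-M/m)^i=n-(8+o(1))\epsilon$, which is smaller.

Two questions remain open. For $\alpha>3/2$, we show only that the transition lies between $3/4$ and $\min\{\alpha/2,1\}$. Above the threshold, our improvement factors are close to one and have not been optimized, and we do not determine $\bar R^*$.

## Appendix A: Proof of Theorem 1

Call files $1,\dots,M$ the *head* and the remaining files the *tail*. Entropies are measured in units of $F$ bits, and $o(1)$ refers to $F\to\infty$. Any randomness of the scheme is conditioned upon.

### A. Two Entropy Inequalities

Suppose that users $u_1,\dots,u_r$ request files $f_1<\dots<f_r$. Let
$$Y_i=(Z_{u_1},\dots,Z_{u_i},W_{f_1},\dots,W_{f_{i-1}}).$$
By Fano's inequality, the broadcast $X$ satisfies
$$H(X|Y_i)\ge H(W_{f_i}|Y_i)+H(X|Y_i,W_{f_i})-o(1).$$
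Iterating, and then conditioning on more files, gives
$$\begin{aligned}R_{\mathbf d}+o(1)&\ge\sum_iH(W_{f_i}|Y_i)\\&\ge\sum_i\Big(1-I(W_{f_i};Z_{u_1},\dots,Z_{u_i}\mid W_1,\dots,W_{f_i-1})\Big).\end{aligned}\tag{5}$$

Let $I_i(f)$ be the average of $I(W_f;Z_S\mid W_1,\dots,W_{f-1})$ over all sets $S$ of $\min\{i,n\}$ users. It is nondecreasing in $i$. Put $\bar I_i(f)=I_i(f)/i$, and for head files put $\eta_f=1-I_1(f)\ge0$.

**Lemma 3.** For all integers $1\le i_{M+1}\le\dots\le i_m$,
$$\sum_{f>M}\bar I_{i_f}(f)\le\sum_{f\le M}\eta_f .$$

*Proof.* Set $i_f=1$ on the head. Let $h_i(f)$ be $1/i$ times the average of $H(Z_S|W_1,\dots,W_f)$ over the same sets $S$. Han's inequality [17] states that the average entropy of an $i$-element subset, divided by $i$, is nonincreasing in $i$. Hence $h_i(f)$ is nonincreasing in $i$.

Since $\bar I_i(f)=h_i(f-1)-h_i(f)$, telescoping gives
$$\sum_{f=1}^m\bar I_{i_f}(f)\le h_1(0)\le M.$$
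Subtract the head terms. ∎

### B. A Continuous Popularity Profile

Define
$$y=M+\tfrac12,\qquad\mu=\lambda_M(M/y)^\alpha,\qquad L=\frac\alpha{2\mu},\qquad\gamma=2-\frac2\alpha\in[-2,\tfrac23].$$
Condition (4) gives $L\ge M+1$. On the domain $\gamma z<1$, let
$$w(z)=(1-\gamma z)^{-2/\gamma},$$
with $w(z)=e^{2z}$ when $\gamma=0$. This function is increasing and convex, with $w(0)=1$ and $w'(0)=2$. For $\tau,\sigma\ge0$, put
$$b(\tau)=w(\tau)-1-\tau,\qquad V(\sigma)=\int_0^\sigma w(-s)\,ds .$$
The function $b$ is increasing and unbounded, and $b(\tau)\ge\tau$. Its inverse $g$ therefore satisfies $g(v)\le v$.

Let $T=\sum_{f>M}\lambda_f$. Cut $[0,T)$ into consecutive intervals $\Delta_{M+1},\dots,\Delta_m$ of lengths $\lambda_{M+1},\dots,\lambda_m$.

**Lemma 4.** The function $w$ is defined on $[0,T]$, and $\int_{\Delta_f}w\le\mu$ for every tail file $f$. For each $j\le M$ there is a number $\sigma_j$ with $V(\sigma_j)=j\mu$ such that any $j$ head files have $\sum\lambda_f\ge\sigma_j$.

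*Proof.* For $t>-L$, put $z(t)=\mu\int_0^t(1+s/L)^{-\alpha}ds$. Direct substitution gives $w(z(t))=(1+t/L)^\alpha$, so $w(z(t))z'(t)=\mu$. Take $\sigma_j=-z(-j)$. Since $w$ is increasing, it suffices to prove
$$\lambda_{M+k}\le z(k)-z(k-1),\qquad\lambda_{M+1-j}\ge z(1-j)-z(-j).$$

The hypothesis on $\mathbf q$ and the inequality $L\ge y$ give
$$\lambda_{M+k}\le\mu\big(1+(k-\tfrac12)/L\big)^{-\alpha}.$$
The first claim follows by convexity of the integrand.

For the second claim, let $t=j-\frac12\in[\frac12,y-1]$. The hypothesis gives $\lambda_{M+1-j}\ge\mu(1-t/y)^{-\alpha}$. Since $\alpha\le2$, Jensen's inequality gives
$$z(1-j)-z(-j)\le\mu\Big(\int_{j-1}^j(1-s/L)^{-2}ds\Big)^{\alpha/2}=\mu\Big((1-t/L)^2-\frac1{4L^2}\Big)^{-\alpha/2}.$$
On the stated range, $t(1-t/y)\ge1/3$. Using $L-y\ge1/2$,
$$(1-t/L)^2-(1-t/y)^2\ge\frac{t(1-t/y)}{yL}\ge\frac1{4L^2}.$$
This proves the second claim. ∎

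**Lemma 5.** Put $\Psi(\sigma)=\int_0^{1-e^{-\sigma}}(1-g(v))\,dv$. Then $\Psi(\sigma)\ge V(\sigma)$ wherever $V$ is defined.

*Proof.* Write $p=1-e^{-\sigma}$. If $\gamma\le0$, then $w(-s)\le e^{-2s}$, and so
$$\Psi(\sigma)\ge p-p^2/2=(1-e^{-2\sigma})/2\ge V(\sigma).$$

Now let $0<\gamma\le2/3$. The power series of $w$ has positive coefficients, so
$$b(\tau)\ge\tau+(2+\gamma)\tau^2+\tfrac13(2+\gamma)(2+2\gamma)\tau^3.\tag{6}$$

*The limit at infinity.* We have $V(\infty)=\alpha/2$ and $\Psi(\infty)=\min_\tau\big(1-\tau+\int_0^\tau b\big)$.

If $\alpha\le7/5$, use $b(\tau)\ge\tau+2\tau^2$. This gives $\Psi(\infty)\ge17/24>7/10$.

If $\alpha\ge7/5$, then $\gamma\ge4/7$, and (6) gives $\Psi(\infty)\ge\min_{\tau\ge0}h(\tau)$ with
$$h(\tau)=1-\tau+\tfrac12\tau^2+\tfrac67\tau^3+\tfrac23\tau^4 .$$
Here $h(0.4)>0.7519$, $|h'(0.4)|<0.02$ and $h''\ge1$. Hence $\min h>3/4$. In both cases $\Psi(\infty)\ge V(\infty)$.

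*The range $\sigma\le(1-\gamma)/\gamma$.* Put $\rho=(2+\sigma)/(2+3\sigma)$. By (6),
$$b(1-\rho)\ge\frac{2\sigma(2+7\sigma)}{(2+3\sigma)^2}.$$
The right side is at least $2\sigma/(2+\sigma)\ge p$ when $\sigma\le2$, and at least $1$ when $\sigma\ge2$. Thus $1-g(p)\ge\rho$. Moreover,
$$\ln\frac1\rho\le\frac12\Big(\frac1\rho-\rho\Big)=\frac{4\sigma(1+\sigma)}{(2+\sigma)(2+3\sigma)}\le\sigma\rho .$$
It follows that $\Psi'(\sigma)=e^{-\sigma}(1-g(p))\ge e^{-\sigma(1+\rho)}$.

On the other hand, $\ln(1+t)\ge2t/(2+t)$ and $\gamma\le1/(1+\sigma)$ give
$$V'(\sigma)\le e^{-4\sigma/(2+\gamma\sigma)}\le e^{-\sigma(1+\rho)}.$$
So $\Psi\ge V$ on this range.

*The remaining range.* If $\Psi-V$ were negative somewhere, it would attain a negative minimum at some $\sigma>(1-\gamma)/\gamma$, with $\Psi'(\sigma)=V'(\sigma)$. At this point,
$$\Psi(\infty)-\Psi(\sigma)\le\Psi'(\sigma)\le\frac{1+\gamma\sigma}{2-\gamma}V'(\sigma)=V(\infty)-V(\sigma).$$
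Hence $\Psi(\sigma)-V(\sigma)\ge\Psi(\infty)-V(\infty)\ge0$, a contradiction. ∎

### C. The Random Decoding Order

Generate each demand from an independent *mark*, uniform on the disjoint union of a tail interval $[0,T)$ and a head interval $[0,n-T)$. A tail mark in $\Delta_f$ requests file $f$. The head interval is cut into pieces of lengths $\lambda_f$, arranged in order of nonincreasing $\eta_f$. Put
$$v(s)=1-(1-s/n)^{n-1}.$$

The user with the smallest head mark $s$, if there is one, is the *leader* unless some user has a tail mark $\tau$ with $b(\tau)<v(s)$.

Apply (5) to the following list. First comes the leader, if there is one. Then, for each requested tail file in increasing order of index, comes its requester with the smallest mark.

Given the unordered set of marks, the first $i$ listed users form a uniformly random $i$-element set. Taking expectations in (5) therefore yields
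$$\mathbb ER_{\mathbf d}+o(1)\ge\bar R_{\rm LFU}+E_{\rm head}-E_{\rm tail}.\tag{7}$$
Here $E_{\rm head}$ is the expectation of $\eta_f$ for the leader's file, taken as zero when there is no leader. The term $E_{\rm tail}$ is the expected sum of $I_i(f)$ over the listed tail users, where $i$ is the user's position and $f$ is its file.

We will show that
$$E_{\rm head}\ \ge\ \mu\sum_{f\le M}\eta_f\ \ge\ E_{\rm tail}.\tag{8}$$
Together with (7), this proves $\bar R^*\ge\bar R_{\rm LFU}$, and hence the theorem.

### D. The Head

Fix $\sigma\le n-T$. Some head mark lies below $\sigma$ with probability
$$p=1-(1-\sigma/n)^n\ge1-e^{-\sigma}.$$

Condition on a given user having tail mark $\tau$. The smallest head mark $s$ among the other users has distribution function $v$ on the head interval. So $s<\sigma$ and $b(\tau)<v(s)$ both hold with probability
$$(v(\sigma)-b(\tau))^+\le(p-b(\tau))^+.$$

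By a union bound over the blocking user, there is a leader with mark below $\sigma$ with probability at least
$$p-\int_0^T(p-b(\tau))^+d\tau\ge\int_0^p(1-g(v))\,dv\ge\Psi(\sigma).$$

Take $\sigma=\sigma_j$. By Lemmas 4 and 5, the leader requests one of the $j$ head files with the largest $\eta_f$ with probability at least $j\mu$. Summation by parts gives the first inequality in (8).

### E. The Tail

Condition on a user having tail mark $\tau$, and put $Q=\tau/n$. If this user is listed, its position is at most $1+C+\chi$. Here $C\sim{\rm Bin}(n-1,Q)$ counts the other tail marks below $\tau$, and $\chi$ indicates that some head mark $s$ satisfies $v(s)\le b(\tau)$.

Let $\rho$ be the probability that one user has such a head mark, and let $\varphi(t)=1-(1-t)^{n-1}$. Then $\varphi(\rho)\le b(\tau)$. Given $C$, the probability that $\chi=1$ is at most $\varphi(\rho/(1-Q))$. By concavity,
$$(1-Q)\,\varphi\big(\rho/(1-Q)\big)\le\varphi(\rho)\le b(\tau).$$
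So this conditional probability is at most
$$\theta=\min\{1,\,b(\tau)+Q\}.$$

The position is therefore stochastically dominated by $Y=1+{\rm Bin}(n-1,Q)+{\rm Ber}(\theta)$, with independent summands. Counting all users with tail marks, whether listed or not, gives
$$E_{\rm tail}\le\sum_{f>M}\int_{\Delta_f}\mathbb E\,I_Y(f)\,d\tau.\tag{9}$$
Note that $\mathbb EY=1+(n-1)Q+\theta\le w(\tau)$, with equality when $\theta<1$.

Let $U\sim{\rm Bin}(n-2,Q)$. Write $I_Y=Y\bar I_Y$ and expand the factor $Y$ into $1$ plus its Bernoulli summands. This gives
$$\mathbb EI_Y(f)=\mathbb E\big[c_0\bar I_{1+U}(f)+c_1\bar I_{2+U}(f)+c_2\bar I_{3+U}(f)\big],$$
where
$$c_0=(1-Q)(1-\theta),\qquad c_1=nQ(1-\theta)+2\theta(1-Q),\qquad c_2=(n+1)Q\theta .$$
These coefficients are continuous in $\tau$ and sum to $\mathbb EY$.

We claim that $c_0/w$ and $(c_0+c_1)/w$ are nonincreasing in $\tau$. For the first ratio this is clear. Where $\theta=1$, the second ratio equals $2(1-Q)/w$, which is nonincreasing. Where $\theta<1$, it equals
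$$1-(n+1)Q\Big(1-\frac{1+(n-1)Q}{w}\Big).$$
The factor in parentheses is nonnegative and nondecreasing, because
$$\frac{d}{d\tau}\ln\big(1+(n-1)Q\big)\le\frac1{1+\tau}\le\frac2{1-\gamma\tau}=\frac{w'}w .$$
This proves the claim.

Let $\xi\in\{0,1,2\}$ be independent of $U$, with $\mathbb P(\xi=0)=c_0/w$ and $\mathbb P(\xi=1)=c_1/w$. Then $\mathbb P(\xi=2)\ge c_2/w$. Both $U$ and $\xi$ are stochastically nondecreasing in $\tau$. We may therefore realize $J(\tau)=1+U+\xi$ as a random *nondecreasing* function of $\tau$, and
$$\mathbb EI_Y(f)\le w(\tau)\,\mathbb E\bar I_{J(\tau)}(f).$$

Choose $\tau_f$ in the closure of $\Delta_f$ to maximize $\mathbb E\bar I_{J(\tau)}(f)$. The sequence $J(\tau_f)$ is nondecreasing in $f$. Applying (9), Lemma 4 and Lemma 3 in turn,
$$E_{\rm tail}\le\mu\,\mathbb E\sum_{f>M}\bar I_{J(\tau_f)}(f)\le\mu\sum_{f\le M}\eta_f .$$
This is the second inequality in (8). ∎

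## Appendix B: Proof of Lemma 2

Fix $\widetilde m$, and let $D$ be the number of distinct requested files among the first $\widetilde m$. Apply the first inequality of (5) to one requester of each requested file. A fraction $(1-M/\widetilde m)^i$ of a cached file is held by none of $i$ given users. So every delivery scheme has expected rate at least
$$\mathbb E\Big[\Big(\frac{\widetilde m}M-1\Big)\Big(1-\Big(1-\frac M{\widetilde m}\Big)^{D}\Big)\Big]+\sum_{f>\widetilde m}\big(1-(1-q_f)^n\big).\tag{10}$$

Pass to a subsequence along which the optimal $\widetilde m/N$ tends to some $t\in[a_0,\infty]$. Put $\beta_1=\min\{1,\beta_\infty\}$.

Suppose first that $0<t<\infty$. Letting $s\to0$ in (1) shows that $(M/N)\,\mathbb ED\to\infty$. The events that different files are requested are negatively correlated, so ${\rm Var}\,D\le\mathbb ED$. Thus $(M/N)D\to\infty$ in probability. Consequently, $M/N$ times (10) tends to
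$$t-a_0+\frac{\beta_1t^{1-\alpha}}{\alpha-1}.$$
Over $t\ge a_0$ this is minimized at $t=1$. Indeed, either $\beta_1=1$, or else $\beta_1<1$ and $a_0=1$. The minimum is the asserted bound.

If $t=0$, the normalized second term of (10) diverges. If $t=\infty$, the normalized first term diverges, because it is nondecreasing in $\widetilde m$. ∎
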